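# When the Elliptical Log-Concave MLE Collapses onto the Löwner Ellipsoid

Claude

*Autonomous unpublished manuscript*

## 1 Results

Suppose that the centre, scatter matrix and generator of an elliptical log-concave density on $\mathbb R^p$ are all fitted by maximum likelihood. How many observations are needed before the fitted generator says anything about the true one?

Let the data be $n$ independent draws from such a density. Let $R$ be its Mahalanobis radius, scaled so that $\mathbb ER^2=p$, with variance $\sigma^2$ and differential entropy $\operatorname{Ent}(R)$. We assume that $p\to\infty$, that $n/p\to\infty$, and that $p\sigma^2$ grows faster than every power of $\log p$. The answer is then a sharp threshold at

$$
n_*=\frac{p}{\sigma^2}\Big\{\frac12\log p+\operatorname{Ent}(R)+\sigma^2-\frac12\Big\}.
$$

### 1.1 Major

Theorem 11 shows the following for every fixed $\epsilon>0$.

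1. If $n\le n_*-\epsilon p/\sigma^2$, then with probability tending to one the maximum likelihood estimator (MLE) is *exactly* the uniform density on the smallest ellipsoid containing the data. Every observation lies on the boundary of its support.

2. If $n\ge n_*+\epsilon p/\sigma^2$, then every MLE recovers the law of $R$ in total variation, up to the unidentifiable scale.

3. There is no intermediate phase. Even at the threshold, with probability tending to one, each MLE is either that uniform density or has a nearly correct radial law.

### 1.2 Minor

1. For Gaussian data, $n_*=p\log(e\pi p)+o(p)$.

2. The collapse is caused by the joint optimization. If the centre and scatter are fixed at the sample mean and covariance, the radial law is recovered as soon as $n\sigma^2/p\to\infty$.

## 2 Introduction

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. The operator norm, Frobenius norm and determinant of a matrix are $\|A\|_2$, $\|A\|_F$ and $|A|$. Functions act on $r\in\mathbb R^n$ coordinatewise, $\bar r$ is the average of the coordinates, and $|r|_k=(n^{-1}\sum_i|r_i|^k)^{1/k}$. The 1-Wasserstein distance between the empirical law of $r$ and the law of $R$ is $W(r,R)$.

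A ball of radius $a$ has volume $V(a)=c_pa^p/p$, where $c_p=2\pi^{p/2}/\Gamma(p/2)$. The letters $c,C$ denote positive universal constants, and "whp" means with probability tending to one.

### 2.2 Joint MLE

Let $\Phi$ consist of the upper semicontinuous, concave, non-increasing $\phi:[0,\infty)\to[-\infty,\infty)$ for which $h_\phi(r)=c_pr^{p-1}e^{\phi(r)}$ is a density. Let $\mathcal E$ be the class of densities

$$
f(x)=|\Sigma|^{-1/2}\exp\phi(\|x-\mu\|_\Sigma),\qquad \mu\in\mathbb R^p,\quad \Sigma\succ0,\quad \phi\in\Phi .
$$

Given independent $X_1,\dots,X_n\sim f_0\in\mathcal E$, an MLE is a maximizer over $\mathcal E$ of $\ell(f)=n^{-1}\sum_i\log f(X_i)$. The *Löwner ellipsoid* is the ellipsoid of least volume containing the data. We write $f_U$ for the uniform density on it.

Let $h_0=h_{\phi_0}$ be the density of $R$. Since $f$ determines $h_\phi$ only up to dilation, our loss is

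$$
\operatorname{dist}(f,f_0)=\operatorname{dist}(h_\phi,h_0)=\inf_{a>0}\frac12\int_0^\infty|a\,h_\phi(ar)-h_0(r)|\,dr\in[0,1].
$$

This measures the error in the generator alone. By affine equivariance we take $f_0$ to have $\mu=0$ and $\Sigma=I$. Then $X_i=R_iU_i$, with $U_i$ uniform on the sphere and independent of $R_i$.

### 2.3 Threshold

Put

$$
m=\mathbb ER,\qquad \tau=\sigma\sqrt p,\qquad \gamma=\frac pn,\qquad \lambda=\frac{n\sigma^2}{p}.
$$

Both $n$ and $f_0$ depend on $p$, and all limits are taken under the assumption

$$
p\to\infty,\qquad \gamma\to0,\qquad \frac{\log\tau}{\log\log p}\to\infty. \tag{A}
$$

Over $\mathcal E$, the variance $\sigma^2$ ranges from order $1/p$, attained by the uniform density, to order 1. Condition (A) allows every $\sigma^2\ge p^{-1+\delta}$ with $\delta>0$ fixed. We do not treat $n=O(p)$, or laws with $\tau$ bounded by a power of $\log p$.

Define

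$$
J=\tfrac12\log p+\operatorname{Ent}(R)-\sigma^2,\qquad D=\lambda-2\sigma^2+\tfrac12,
$$

so that

$$
D-J=\sigma^2(n-n_*)/p. \tag{1}
$$

It will turn out that $J$ is the log-likelihood gained by making all the fitted radii equal, and that $D$ is the price paid in volume.

### 2.4 Earlier Work

The working notes [Notes] define the projection onto $\mathcal E$ with $\mu$ and $\Sigma$ fixed, identify the range of $\sigma^2$, and propose optimizing over $\mu$ and $\Sigma$ as well. Xu and Samworth [2021] prove a dimension-free squared Hellinger risk bound of order $n^{-4/5}$ when $\mu$ and $\Sigma$ are known. When they are unknown, they set joint maximization aside on computational grounds and obtain $p^{3/2}n^{-1/2}$, up to logarithms, for a plug-in estimator of the whole density. Liebscher and Okhrin [2023] study a kernel estimator in growing dimension. We know of no earlier analysis of the joint MLE in growing dimension.

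A centred ellipsoid passes through $n$ standard Gaussian points up to $n\sim p^2/4$ [de la Cerda et al., 2026, Koehler and Sohn, 2026, Misiakiewicz and Wen, 2026]. Our question is when the likelihood prefers an interpolating ellipsoid to every other member of $\mathcal E$, and the threshold has a different order. Related phenomena are the transition for existence of the logistic MLE [Candès and Sur, 2020] and the proliferation of support vectors [Hsu et al., 2021].

We use the following known results.

**Lemma 1.**

(a) *(Bobkov [2003, Lemma 1]) $\sigma^2\le m^2/p\le1$.*

(b) *(Lovász and Vempala [2007, Lemma 5.5, Theorem 5.14], Kim and Samworth [2016, Theorem 2]) A log-concave density $q$ on $\mathbb R$ with mean 0 and variance 1 satisfies $q(x)\le\min(1,Ce^{-c|x|})$, and $q\ge c$ on $[-1/9,1/9]$.*

(c) *(Carbery and Wright [2001]) If $X$ is log-concave and $P$ is a polynomial of degree at most 2, then $\|P(X)\|_{L^k}\le Ck^2\|P(X)\|_{L^2}$ for $k\ge2$.*

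(d) *(Adamczak et al. [2010]) For i.i.d. isotropic log-concave $X_i$ with $p\to\infty$ and $n/p\to\infty$, we have $\|n^{-1}\sum_iX_iX_i^\top-I\|_2=o_P(1)$.*

(e) *(Bandeira et al. [2024, Corollary 2.2]) If $n/p\to\infty$ and $n=o(p^2)$, then whp the $n\times n$ matrix with entries $(U_i^\top U_j)^2$ has smallest eigenvalue at least $1/2$.*

Part (b) gives $\operatorname{Ent}(R)=\log\sigma+O(1)$, and hence $J=\log\tau+O(1)$.

## 3 Likelihood

### 3.1 Decomposition

Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance, with divisor $n$, and let $Y_i=\hat\Sigma^{-1/2}(X_i-\bar X)$. Every $f\in\mathcal E$ can be written as

$$
f(x)=|\hat\Sigma|^{-1/2}|B|\exp\phi\big(\|B\hat\Sigma^{-1/2}(x-\bar X)-b\|\big),\qquad B\succ0.
$$

Its fitted radii are $r_i=\|BY_i-b\|$. With $\ell_0=-\frac12\log|\hat\Sigma|-\log V(\sqrt p)$, we have

$$
\ell(f)=\ell_0+L(B,b)+\Lambda(\phi,r), \tag{2}
$$

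where

$$
L(B,b)=\log|B|-p\log(\bar r/\sqrt p),\qquad \Lambda(\phi,r)=\overline{\phi(r)}+\log V(\bar r).
$$

Neither term depends on the scale chosen to represent $f$. We call $(B,b)$ *normalized* if $\|B\|_F^2+\|b\|^2=p$, which is the same as $|r|_2^2=p$.

### 3.2 Generator Term

We bound $\Lambda$ using the convex order, whose role in log-concave estimation goes back to Dümbgen et al. [2011]. For variables with equal means, write $\xi'\le_{\rm cx}\xi$ if $\mathbb E(\xi'-x)_+\le\mathbb E(\xi-x)_+$ for all $x$. This is equivalent to $\mathbb E|\xi'-x|\le\mathbb E|\xi-x|$ for all $x$. It implies $\mathbb E\phi(\xi')\ge\mathbb E\phi(\xi)$ for concave $\phi$.

**Lemma 2.** *Let $p\ge3$, let $r\in[0,\infty)^n$ be non-zero, and put $t=p|r-\bar r|_1/\bar r$. For all $\phi\in\Phi$,*

$$
\Lambda(\phi,r)\le-\log\Big(1+\frac{\min(t,\sqrt p)}4\Big).
$$

*If $t=0$, equality holds only for $e^\phi=\mathbf 1_{[0,\bar r]}/V(\bar r)$.*

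*Proof.* Rescale so that $\bar r=1$, and assume $\overline{\phi(r)}>-\infty$. The case $t=0$ follows from the monotonicity of $\phi$.

Otherwise let $s=\min(t,\sqrt p)/(2p)$, so that $|r-1|_1\ge2s$. Then $|r-x|_1\ge\max(s,|1-x|)$ for all $x$. Thus the uniform law on $\{1-s,1+s\}$ is below the empirical law of $r$ in convex order, and

$$
a:=\tfrac12\{\phi(1-s)+\phi(1+s)\}\ge\overline{\phi(r)}.
$$

We have $\phi\ge a$ on $[0,1-s]$. By concavity, there is $\theta$ with $\phi(1+x)\ge a-\theta x$ for $|x|\le s$. Pairing $x$ with $-x$ and using the AM–GM inequality,

$$
\frac{e^{-a}}{V(1)}\ge(1-s)^p+p\int_{-s}^s(1+x)^{p-1}e^{-\theta x}dx
\ge1-ps+2ps(1-s^2)^{(p-1)/2}.
$$

Since $ps^2\le1/4$, the right side is at least $1+ps/2$. □

**Corollary 3.** *If $p\ge3$ and the data affinely span $\mathbb R^p$, an MLE exists.*

*Proof.* The quantity $\bar r$ is a norm of $(B,b)$, so it is bounded below on normalized pairs. On these pairs $L\to-\infty$ as $|B|\to0$, while $\Lambda\le0$. By Xu and Samworth [2021, Propositions 4 and 6], the supremum over $\phi$ of the log-likelihood is attained, and is Wasserstein continuous, at every law with finite mean other than the point mass at the centre. So $\max_\phi\Lambda$ is continuous in $(B,b)$, and compactness finishes the proof. □

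The next lemma is a form of that continuity which holds uniformly in the dimension.

**Lemma 4.** *Suppose that $r\in[0,\infty)^n$ satisfies $W(r,R)=o(\sigma)$. Then, uniformly in $\phi\in\Phi$,*

$$
\Lambda(\phi,r)\le-J-\sigma^2/2-2\operatorname{dist}(h_\phi,h_0)^2+o(1).
$$

*Moreover, $\max_\phi\Lambda(\phi,r)=-J-\sigma^2/2+o(1)$.*

*Proof.* Rescaling $r$ to have mean $m$ moves it by $|\bar r-m|=o(\sigma)$ in $|\cdot|_1$. So we may assume $\bar r=m$. Let $\delta=W(r,R)/\sigma$ and $\xi=(R-m)/\sigma$, and define

$$
\omega(x)=(p-1)\{x/m-1-\log(x/m)\},\qquad k=\log h_0+\omega.
$$

Then $k=\phi_0+A$, where $A$ is affine with slope $(p-1)/m$. In particular $k$ is concave.

Taylor expansion on $\{R\ge m/2\}$, and the envelope in Lemma 1(b) on the complement, give $\mathbb E\omega(R)=\sigma^2/2+o(1)$ and $\mathbb E\omega(R)^2\le C$. The envelope also gives $\operatorname{Var}\log h_0(R)\le C$. Hence $\operatorname{Var}k(R)\le C$, and

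$$
\mathbb E\phi_0(R)+\log V(m)=-\operatorname{Ent}(R)+\log\frac mp+\mathbb E\omega(R)=-J-\frac{\sigma^2}2+o(1).
$$

It remains to compare $\overline{\phi(r)}$ with $\mathbb E\phi_0(R)$.

*Upper bound.* Let $\varepsilon=(2\delta)^{1/4}$. The density of $\xi$ is at most 1, so $\mathbb E\xi_+\ge1/8$. We can therefore choose $\alpha<0<\beta$ with

$$
\mathbb E[\xi;\xi>\beta]=-\mathbb E[\xi;\xi<\alpha]=\varepsilon.
$$

Cauchy–Schwarz gives $\mathbb P(\xi>\beta)\ge\varepsilon^2$, and the density bound gives

$$
\tfrac12\mathbb P(\xi>\beta)^2\le\mathbb E(\xi-\beta)_+\le\varepsilon.
$$

The same holds in the left tail. Thus $\pi_0:=\mathbb P(\xi\notin[\alpha,\beta])\to0$, while $\mathbb E(\xi-\beta)_+$ and $\mathbb E(\alpha-\xi)_+$ are both at least $\delta$.

Let $\xi'$ be $\xi$ conditioned on $[\alpha,\beta]$. It has mean zero. The function $x\mapsto\mathbb E(\xi-x)_+-\mathbb E(\xi'-x)_+$ is concave on $[\alpha,\beta]$ and at least $\delta$ at both ends. Consequently

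$$
\mathbb E(\xi'-x)_+\le\mathbb E(\xi-x)_+-\delta\le\overline{((r-m)/\sigma-x)_+}\qquad(\alpha\le x\le\beta).
$$

For other $x$, the inequality between the outer terms follows from Jensen's inequality. So $R'=m+\sigma\xi'$ is below the empirical law of $r$ in convex order. If $h'$ is the density of $R'$, then

$$
\overline{\phi(r)}\le\mathbb E\phi(R')=\mathbb E\phi_0(R')-\operatorname{KL}(h'\,\|\,h_\phi)-\log(1-\pi_0).
$$

As $R$ and $R'$ have the same mean,

$$
\mathbb E\phi_0(R')-\mathbb E\phi_0(R)=\mathbb Ek(R')-\mathbb Ek(R)=O(\sqrt{\pi_0}).
$$

The total variation distance between $h'$ and $h_0$ is $\pi_0$. Pinsker's inequality now gives the upper bound.

*Lower bound.* By Lemma 1(b) and $\omega'(m)=0$, the one-sided slopes of $k$ at $m$ are at most $C/\sigma$ in absolute value. Fix $M>C$ and set

$$
k_M(x)=\sup_{x'\ge0}\{k(x')-M|x-x'|/\sigma\}.
$$

This is a concave, $(M/\sigma)$-Lipschitz majorant of $k$. It equals $k$ on an interval containing $m$, and decreases at rate $M/\sigma$ away from that interval. Since $\omega$ increases away from $m$ and $h_0\le1/\sigma$,

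$$
Z:=\int_0^\infty e^{k_M-\omega}\le1+2/M.
$$

Because $\tau\to\infty$, eventually $M/\sigma\le(p-1)/m$. Then $\phi=k_M-A-\log Z$ is non-increasing and belongs to $\Phi$. It satisfies $\overline{\phi(r)}\ge\mathbb E\phi_0(R)-M\delta-2/M$. Let $p\to\infty$ and then $M\to\infty$. □

### 3.3 Comparison with the Uniform Density

For a probability vector $w$, let $\mu_w$ and $\Sigma_w$ be the $w$-weighted mean and covariance of the data. The next lemma says that any rival to $f_U$ must have a very negative generator term. Its first step adapts the proof of the converse to John's theorem in Ball [1992].

**Lemma 5.** *Let $p\ge16$. Suppose that $\Sigma_w\succ0$, that $\|X_i-\mu_w\|_{\Sigma_w}^2=p$ for all $i$, and that $\eta:=\max_i|nw_i-1|\le1/6$. Then the Löwner ellipsoid is $\{x:\|x-\mu_w\|^2_{\Sigma_w}\le p\}$. Every $f\in\mathcal E$ with $f\ne f_U$ and $\ell(f)\ge\ell(f_U)$ satisfies*

$$
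\Lambda(\phi,r)\le-\log\min\Big(\frac1{8\eta},\frac{\sqrt p}4\Big).
$$

*Proof.* Choose affine coordinates in which $\mu_w=0$ and $\Sigma_w=I$. For $A\succ0$ and $r_i=\|AX_i-a\|$,

$$
p|A|^{1/p}\le\operatorname{tr}A=\sum_iw_iX_i^\top(AX_i-a)\le\sqrt p\sum_iw_ir_i. \tag{3}
$$

Equality forces $A$ to be scalar and $a$ to be parallel to every $X_i$, so that $a=0$. If all $r_i\le\sqrt p$, then (3) gives $|A|\le1$. This identifies the Löwner ellipsoid.

Now write $f(x)=|A|\exp\phi(\|Ax-a\|)$, and let $t$ be as in Lemma 2. Since $\sum_iw_ir_i\le\bar r(1+\eta t/p)$, inequality (3) gives

$$
\ell(f)-\ell(f_U)\le\eta t+\Lambda(\phi,r)\le\eta t-\log\{1+\min(t,\sqrt p)/4\}.
$$

The right side is negative for $0<t\le4$, because $(\log2)/4>1/6$. It is negative for $4\le t\le1/(2\eta)$, because $\log2>1/2$. If $t=0$ and $\ell(f)\ge\ell(f_U)$, the equality cases of (3) and Lemma 2 give $f=f_U$. Hence $t>1/(2\eta)$, and Lemma 2 gives the claim. □

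## 4 Scatter Bounds

### 4.1 Mahalanobis Radii

Let $d=p+1$, $z_i=(X_i,1)\in\mathbb R^d$ and $S=n^{-1}\sum_iz_iz_i^\top$, so that $\mathbb ES=I$. Write a symmetric $d\times d$ matrix as

$$
M=\begin{pmatrix}\theta I+M^\circ&u\\u^\top&\kappa\end{pmatrix},\qquad \operatorname{tr}M^\circ=0.
$$

Then $z_1^\top Mz_1-\operatorname{tr}M=\theta(R_1^2-p)+X_1^\top M^\circ X_1+2u^\top X_1$. These three terms are uncorrelated, so

$$
\operatorname{Var}(z_1^\top Mz_1)=\theta^2\operatorname{Var}(R^2)+\frac{2\,\mathbb ER^4}{p(p+2)}\|M^\circ\|_F^2+4\|u\|^2\le C\|M\|_F^2. \tag{4}
$$

Here Lemma 1(a,b) gives $\operatorname{Var}(R^2)=4\tau^2\{1+O(p^{-1/2})\}$ and $\mathbb ER^4=p^2+O(p)$.

**Lemma 6.** *We have $\|S-I\|_2=o_P(1)$ and $\max_i\|z_i\|^2=o_P(n)$. Also $\mathbb E\|S-I\|_F^2\le Cp^2/n$ and $\|S-I\|_F^2=\{1+o_P(1)\}p^2/n$.*

*Proof.* The first claim follows from Lemma 1(d) and $\mathbb E\|\bar X\|^2=\gamma$. The second follows from Chebyshev's inequality for $R^2$ and a union bound.

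For the rest, put $Z_i=z_iz_i^\top-I$ and expand $\|S-I\|_F^2=n^{-2}\sum_{i,j}\operatorname{tr}(Z_iZ_j)$. Each diagonal term, divided by $p^2$, tends to 1 in $L^1$. The terms with $i<j$ are centred and uncorrelated, with variance at most $Cp^2$ by (4). They contribute $O_P(p/n)$. □

Define

$$
T_i=(S-z_iz_i^\top/n)^{-1},\qquad Q_i=z_i^\top T_iz_i,\qquad K_i=z_i^\top S^{-1}z_i,\qquad y_i=K_i-d.
$$

Then $y_i=\|Y_i\|^2-p$ and $\bar y=0$. The Sherman–Morrison formula gives

$$
K_i=\psi(Q_i),\qquad \psi(x)=\frac{x}{1+x/n}. \tag{5}
$$

Whp $\|T_i\|_2\le2$ for all $i$. Since $T_i-S^{-1}$ has rank one, we then have $\operatorname{tr}T_i=\operatorname{tr}S^{-1}+O(1)$.

**Lemma 7.** *Let $r_i^0=\|Y_i\|$. Then $|r^0-\sqrt p|_2=\sigma+o_P(1)$. If $\lambda\to\infty$, then $W(r^0,R)=o_P(\sigma)$.*

*Proof.* Write $\mathbf R=(R_1,\dots,R_n)$. Apply (4) to $T_i-I$, conditionally on $T_i$ and on the event $\|T_i\|_2\le2$. Together with Lemma 6, this gives $Q_i=R_i^2+a+e_i$, where $a$ does not depend on $i$ and $|e|_2=O_P(1+p/\sqrt n)$.

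The map $x\mapsto x-\psi(x)$ has Lipschitz constant $o_P(1)$ on $[0,\max_iQ_i]$. Also $|\mathbf R^2-p|_2=O_P(\tau)$ and $\overline{\mathbf R^2}-p=o_P(\tau)$. Subtracting averages in (5) therefore yields

$$
|(r^0)^2-\mathbf R^2|_2=o_P(\tau)+O_P(p/\sqrt n).
$$

Now

$$
|r_i^0-R_i|\le\frac{2|(r_i^0)^2-R_i^2|}{\sqrt p}+\sqrt p\,\mathbf 1\{R_i<\sqrt p/2\},
$$

and $\mathbb P(R<\sqrt p/2)\le C\sigma^4/p^2$. So $|r^0-\mathbf R|_2=o_P(\sigma)+O_P(\sqrt\gamma)$.

By Lemma 1(a,b), $|\mathbf R-\sqrt p|_2=\sigma+o_P(1)$. Writing $W$ as the $L^1$ distance between distribution functions gives $\mathbb EW(\mathbf R,R)\le C\sigma/\sqrt n$. Both claims follow, since $\gamma=\sigma^2/\lambda$. □

### 4.2 Determinant Term

**Proposition 8.** *For normalized $(B,b)$, let $N^2=\|B-I\|_F^2+\|b\|^2$. Then $L(I,0)=\sigma^2/2+o_P(1)$ and, uniformly over normalized pairs,*

$$
L(B,b)\le\frac{\sigma^2}2-\frac14\min(N,\log p)^2+o_P(1). \tag{6}
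$$

*Uniformly over those with $N\le\log p$,*

$$
|r-r^0|_1\le N\cdot O_P\Big(\sqrt\gamma+\frac{\log p}{\sqrt p}\Big). \tag{7}
$$

*Proof.* We first record two uniform bounds. Symmetrization, the contraction inequality and (4) give

$$
\mathbb E\sup_{\|H\|_F\le1}\frac1n\sum_i|z_i^\top Hz_i-\operatorname{tr}H|\le C(1+p/\sqrt n). \tag{8}
$$

For fixed $a>0$, write $(x^2-a^2)_+=x^2-\min(x^2,a^2)$. Lemma 6 handles the first term. The second is $2a$-Lipschitz, so by contraction its empirical mean at $x=u^\top z_i$ is within $O_P(a\sqrt\gamma)$ of its expectation, uniformly over unit vectors $u$. As $\mathbb E(u^\top z_1)^4\le C$,

$$
\sup_{\|u\|=1}\frac1n\sum_i\big((u^\top z_i)^2-a^2\big)_+\le C/a^2+o_P(1). \tag{9}
$$

Suppose $0<N\le\log p$, and put $\delta_i=(B-I)Y_i-b$. Then $|r_i-r_i^0|\le\|\delta_i\|$ and $n^{-1}\sum_i\|\delta_i\|^2=N^2$. Normalization gives

$$
n^{-1}\sum_iY_i^\top\delta_i=\operatorname{tr}(B-I)=-N^2/2.
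$$

We have $(Y_i,1)=Az_i$ for a matrix $A$ with $ASA^\top=I$. So whp $\delta_i=Mz_i$ and $Y_i^\top\delta_i=z_i^\top Hz_i$, with $\|M\|_F,\|H\|_F\le2N$. Since $r_i^2-(r_i^0)^2=2Y_i^\top\delta_i+\|\delta_i\|^2$, inequality (8) gives

$$
|r^2-(r^0)^2|_1\le N\cdot O_P(1+p/\sqrt n)+2N^2.
$$

For indices with $r_i^0\ge\sqrt p/2$, divide by $r_i+r_i^0$. The other indices form a fraction $O_P(1/p)$ by Lemma 7. By Cauchy–Schwarz they contribute $N\cdot O_P(p^{-1/2})$ to $|r-r^0|_1$. This proves (7).

Next let $e_i=|r_i-r_i^0|/(2N)$. By the singular value decomposition of $M$, $e_i^2$ is at most a convex combination of terms $(u^\top z_i)^2$, with weights and unit vectors not depending on $i$. Hence (9) gives

$$
|e|_2^2\le a|e|_1+\overline{(e^2-a^2)_+}\le C/a^2+o_P(1).
$$

As $a$ is arbitrary, $|r-r^0|_2\le o_P(1)N$ uniformly.

Now $\log|B|\le\operatorname{tr}(B-I)=-N^2/2$, and normalization gives $\bar r/\sqrt p=1-|r-\sqrt p|_2^2/(2p)$. With Lemma 7, this yields the value of $L(I,0)$ and

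$$
L(B,b)\le-\tfrac12N^2+\tfrac12\{\sigma+o_P(1)(1+N)\}^2+o_P(1).
$$

This proves (6) for $N\le\log p$.

Finally, the superlevel sets of $L$ are convex cones, because $|B|^{1/p}$ is concave and $\bar r$ is convex. If $N>\log p$, the segment from $(B,b)$ to $(I,0)$ contains a point whose normalization has $N=\log p$. At that point $L\ge\min\{L(B,b),L(I,0)\}$, and (6) shows that $L<0\le L(I,0)$ whp. So the same bound holds for $L(B,b)$. □

## 5 Löwner Ellipsoid

Throughout this section we assume $\lambda=O(\log\tau)$, so that $n=\lambda p^2/\tau^2=o(p^2)$. Put $\nu=\tau+p/\sqrt n$. Then

$$
\tau\le\nu\le2\sqrt p,\qquad n\nu^2/p^2=O(\log p).
$$

We write $\tilde O(a)$ for a quantity that is whp at most $a\log^Cp$ in absolute value, simultaneously for all indices. By (A), $\tilde O(\tau^{-c})=o_P(1)$.

Suppose that a symmetric matrix $M$ and a vector $u$ are independent of $z_i$. Lemma 1(c) and (4) give

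$$
z_i^\top Mz_i=\operatorname{tr}M+\tilde O(\|M\|_F),\qquad u^\top z_i=\tilde O(\|u\|),\qquad \|z_i\|^2=d+\tilde O(\tau), \tag{10}
$$

simultaneously for polynomially many choices. Taking $M=T_i-I$ gives $Q_i=\operatorname{tr}S^{-1}+\tilde O(\nu)$. Since $\psi$ is 1-Lipschitz and $\bar y=0$, it follows that $y_i=\tilde O(\nu)$.

### 5.1 John Weights

We use the duality between the Löwner ellipsoid and D-optimal design [Titterington, 1975], and a leave-one-out argument in the manner of El Karoui et al. [2013].

**Proposition 9.** *Whp there is a probability vector $w$ with $\|X_i-\mu_w\|^2_{\Sigma_w}=p$ for all $i$, and*

$$
w_i=\frac1n+\frac{y_i+\tilde O(1)}{p^2}. \tag{11}
$$

*It satisfies $\eta=\max_i|nw_i-1|=\tilde O(1/\tau)$ and*

$$
\frac12\log\frac{|\Sigma_w|}{|\hat\Sigma|}=\frac{\|y\|^2}{4p^2}+o_P(1). \tag{12}
$$

*Proof.* Let $S(w)=\sum_iw_iz_iz_i^\top$ and $F(w)=\log|S(w)|-d\sum_iw_i$, so that $\partial_iF(w)=z_i^\top S(w)^{-1}z_i-d$. Let $w$ maximize $F$ over the box $[1/(2n),2/n]^n$. By Lemma 6, whp $I/3\preceq S(\cdot)\preceq3I$ on the box, and this remains true if one coordinate is set to zero.

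*Stability.* By Lemma 1(e) and (10), whp $\|S(a)\|_F\ge p\|a\|/2$ for all $a\in\mathbb R^n$. On the box, $-a^\top\nabla^2F\,a\ge\|S(a)\|_F^2/9$.

Suppose that $w'$ lies in the box and that $(\nabla F(w')-e)^\top(w-w')\le0$ for some vector $e$. The optimality of $w$ gives

$$
\tfrac19\|S(w-w')\|_F^2\le(\nabla F(w')-\nabla F(w))^\top(w-w')\le e^\top(w-w').
$$

Therefore

$$
\|S(w-w')\|_F\le C\|e\|/p,\qquad \|w-w'\|\le C\|e\|/p^2. \tag{13}
$$

Taking $w'_i=1/n$ and $e=y$ shows that $\|S(w)-S\|_F=\tilde O(1)$.

*Leaving one out.* Let $w^{(i)}$ maximize $F$ with the $i$th coordinate equal to zero and the others in $[1/(2n),2/n]$. The matrix $M_i=S(w^{(i)})^{-1}$ is independent of $z_i$. Thus $z_j^\top M_iz_i=\tilde O(\sqrt p)$ for $j\ne i$.

Form $w'$ from $w^{(i)}$ by maximizing over the $i$th coordinate alone in $[1/(2n),2/n]$. For $j\ne i$, this changes $\partial_jF$ by

$$
e_j=-\frac{w_i'(z_j^\top M_iz_i)^2}{1+w'_iz_i^\top M_iz_i}=\tilde O(p/n).
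$$

With $e_i=0$, the optimality conditions for $w^{(i)}$ and $w_i'$ give the hypothesis of (13). Put $\Delta_i=\sum_{j\ne i}(w_j-w_j^{(i)})z_jz_j^\top$. We obtain

$$
\|w-w'\|=\tilde O\Big(\frac1{p\sqrt n}\Big),\qquad \|\Delta_i\|_F=\tilde O\Big(\frac1{\sqrt n}\Big).
$$

Let $P_i=z_i^\top(S(w)-w_iz_iz_i^\top)^{-1}z_i=z_i^\top(M_i^{-1}+\Delta_i)^{-1}z_i$. Expanding the inverse and using Cauchy–Schwarz,

$$
P_i=z_i^\top M_iz_i-\sum_{j\ne i}(w_j-w_j^{(i)})(z_j^\top M_iz_i)^2+O(p\|\Delta_i\|_F^2)
=z_i^\top M_iz_i+\tilde O(1).
$$

The matrix $M_i-T_i$ is independent of $z_i$. Its Frobenius norm is $\tilde O(1)$, by the bounds on $\Delta_i$ and $S(w)-S$. Also $\operatorname{tr}M_i=\operatorname{tr}S(w)^{-1}+\tilde O(1)$, since $\Delta_i$ contributes $O(\sqrt d\,\|\Delta_i\|_F)$ and the rank-one term contributes $O(1)$. So (10) gives

$$
P_i-Q_i=\beta+\tilde O(1),\qquad \beta:=\operatorname{tr}(S(w)^{-1}-S^{-1})=\tilde O(\sqrt p).
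$$

*The weights.* Since $\partial_iF(w)=P_i/(1+w_iP_i)-d$, the weight $w_i$ is the point of $[1/(2n),2/n]$ nearest to $1/d-1/P_i$. By (5),

$$
\frac1d-\frac1{P_i}=\frac1n+\Big(\frac1d-\frac1{K_i}\Big)+\frac{P_i-Q_i}{P_iQ_i}
=\frac1n+\frac{\beta}{(\operatorname{tr}S^{-1})^2}+\frac{y_i+\tilde O(1)}{p^2}. \tag{14}
$$

Hence $n|w_i-w_j|=\tilde O(n\nu/p^2)=\tilde O(1/\tau)$ for all $i,j$.

Note that $\sum_jw_j\partial_jF(w)=d(1-\sum_jw_j)$. If some $w_i=2/n$, then all $nw_j=2-o(1)$, so all $\partial_jF(w)\ge0$. This contradicts the identity. The value $1/(2n)$ is excluded in the same way.

Thus $\nabla F(w)=0$ and $\sum_iw_i=1$. Since $z_i^\top S(w)^{-1}z_i=1+\|X_i-\mu_w\|_{\Sigma_w}^2$, the first claim follows. Subtracting from (14) its average over $i$ gives (11), and with it the bound on $\eta$.

*The volume.* Let $\alpha_1,\dots,\alpha_d\in[1-\eta,1+\eta]$ be the eigenvalues of $S^{-1}S(w)$. Their product is $|\Sigma_w|/|\hat\Sigma|$, and

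$$
\sum_j\alpha_j=d+\sum_iw_iy_i,\qquad \sum_j\alpha_j^{-1}=\frac1n\sum_iz_i^\top S(w)^{-1}z_i=d.
$$

Therefore

$$
\sum_j\log\alpha_j=\sum_j(\log\alpha_j+\alpha_j^{-1}-1)
=\big(\tfrac12+O(\eta)\big)\sum_j(\alpha_j+\alpha_j^{-1}-2)
=\big(\tfrac12+O(\eta)\big)\sum_iw_iy_i.
$$

By (11), $\sum_iw_iy_i=\|y\|^2/p^2+\tilde O(1/\tau)$. As $\|y\|^2/p^2=\tilde O(1)$, this proves (12). □

### 5.2 Kurtosis

The quantity $p^2+\|y\|^2/n$ is the sample kurtosis of Mardia [1970]. We need it to second order.

**Lemma 10.** *We have $\|y\|^2/(4p^2)=D+o_P(1)$.*

*Proof.* Let $k=\lceil\sqrt\tau\rceil$. Given the unordered values of $y$, its first $k$ coordinates are a sample without replacement. By Chebyshev's inequality, their empirical variance is $|y|_2^2+\tilde O(\nu^2/\sqrt k)$.

Let $T=(n^{-1}\sum_{j>k}z_jz_j^\top)^{-1}$ and $a=\operatorname{tr}T$. Lemma 6, applied to the last $n-k$ observations, gives $\|T-I\|_2=o_P(1)$ and $\|T-I\|_F^2=\{1+o_P(1)\}p^2/n$. Write $(z_i^\top Tz_j)_{i,j\le k}=aI+E$. By (10), $E_{ii}=\tilde O(\nu)$ and $E_{ij}=\tilde O(\sqrt p)$.

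The Woodbury formula gives $(z_i^\top S^{-1}z_j)_{i,j\le k}=\psi(aI+E)$. Since $|\psi''|\le2/n$ on $[0,\infty)$, for $i\le k$ we have

$$
K_i=\psi(a)+\psi'(a)E_{ii}+O\big((E^2)_{ii}/n\big)=\psi(a)+\psi'(a)E_{ii}+\tilde O(k). \tag{15}
$$

In particular $\psi(a)=d+\tilde O(\nu)$. Decompose $T$ as in (4), with blocks $\theta,T^\circ,u,\kappa$. Inverting $\psi$ gives

$$
\theta=1+\gamma+O(\gamma^2)+\tilde O(p^{-1/2}),\qquad
\psi'(a)=1-2\gamma+O(\gamma^2)+\tilde O(p^{-1/2}).
$$

Since $p^2/n=\tau^2/\lambda$ exceeds every power of $\log p$,

$$
\|T^\circ\|_F^2+2\|u\|^2=\|T-I\|_F^2-p(\theta-1)^2-(\kappa-1)^2=\{1+o_P(1)\}p^2/n.
$$

Given $T$, the $E_{ii}$ are i.i.d. with variance given by (4). By Lemma 1(c) and Chebyshev's inequality, their empirical variance differs from this by $\tilde O(\nu^2/\sqrt k)$. Substituting in (15),

$$
|y|_2^2=4\tau^2\{1-2\gamma+O(\gamma^2)\}+\{2+o_P(1)\}\frac{p^2}n+\tilde O(\nu^2\tau^{-1/4}).
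$$

Multiply by $n/(4p^2)$ and use $\lambda\gamma=\sigma^2\le1$. □

## 6 Phase Transition

**Theorem 11.** *Assume (A), and fix $\epsilon>0$.*

1. *If $n\le n_*-\epsilon p/\sigma^2$, then whp $f_U$ is the unique MLE and all the observations lie on the boundary of its support. Moreover $\operatorname{dist}(f_U,f_0)\to1$.*

2. *If $n\ge n_*+\epsilon p/\sigma^2$, then $\operatorname{dist}(\hat f,f_0)=o_P(1)$, uniformly over all MLEs $\hat f$. Their normalized parameters satisfy $\|B-I\|_F+\|b\|=o_P(1)$.*

3. *With no further condition on $n$, whp every MLE either equals $f_U$ or satisfies $\operatorname{dist}(\hat f,f_0)\le\epsilon$. Also*

$$
\max_{f\in\mathcal E}\ell(f)=\ell_0-\min(D,J)+o_P(1).
$$

*Proof.* By passing to subsequences, we may assume that one of the following holds:

$$
\text{(i) }\lambda\le\tfrac12\log\tau;\qquad
\text{(ii) }\tfrac12\log\tau\le\lambda=O(\log\tau);\qquad
\text{(iii) }\lambda/\log\tau\to\infty.
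$$

In cases (i) and (ii), Proposition 9 lets us apply Lemma 5. Whp all the observations lie on the boundary of the Löwner ellipsoid, and Lemma 10 gives

$$
\ell(f_U)=\ell_0-D+o_P(1). \tag{16}
$$

Moreover, by (A), whp every MLE other than $f_U$ has

$$
\Lambda\le-\{1-o(1)\}\log\tau. \tag{17}
$$

In case (i), we have $D\le\frac12\log\tau+\frac12$, and $L\le1$ whp by (6). A density satisfying (17) then has smaller likelihood than $f_U$. So $f_U$ is the unique MLE. Since $D-J\to-\infty$, this is the conclusion required by (1).

In cases (ii) and (iii), $\lambda\to\infty$. Let $\tilde f$ maximize the likelihood subject to $(B,b)=(I,0)$. Lemmas 4 and 7 and Proposition 8 give

$$
\ell(\tilde f)=\ell_0-J+o_P(1). \tag{18}
$$

Let $\hat f$ be any MLE, other than $f_U$ in case (ii). Since $\ell(\hat f)\ge\ell(\tilde f)$, (2) and (6) give

$$
\tfrac14\min(N,\log p)^2\le\log\tau+\Lambda+O_P(1).
$$

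As $\Lambda\le0$, this forces $N<\log p$ whp. It also gives $N^2=o_P(\lambda)$, by (17) in case (ii) and by $\Lambda\le0$ in case (iii). Hence (7) yields

$$
\frac{|r-r^0|_1}{\sigma}\le O_P(1)\Big(\frac N{\sqrt\lambda}+\frac{\log^2p}{\tau}\Big)=o_P(1).
$$

By Lemma 7, $W(r,R)=o_P(\sigma)$, uniformly over these MLEs. Lemma 4 holds for every deterministic sequence, so it applies uniformly here. With (6), it gives

$$
\ell(\hat f)\le\ell_0-J-\tfrac14N^2-2\operatorname{dist}(\hat f,f_0)^2+o_P(1).
$$

Comparing with (18), we conclude that

$$
N=o_P(1),\qquad \operatorname{dist}(\hat f,f_0)=o_P(1),\qquad \ell(\hat f)=\ell_0-J+o_P(1). \tag{19}
$$

This settles case (iii), where $D-J\to\infty$. In case (ii), claim 3 follows from (16), (18) and (19). If $D\le J-\epsilon$, then (16) excludes any MLE satisfying (19), so only $f_U$ remains. If $D\ge J+\epsilon$, then $\tilde f$ has larger likelihood than $f_U$ whp, so every MLE satisfies (19). By (1), these are the hypotheses of claims 1 and 2.

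It remains to compute the loss of $f_U$. The radial law of the uniform density on a ball of radius $a$ gives mass at least $1-e^{-\sqrt\tau}$ to $[a(1-\sqrt\tau/p),a]$. If $a\le2\sqrt p$, this interval has $h_0$-mass at most $2/\sqrt\tau$, because $h_0\le1/\sigma$. If $a>2\sqrt p$, it has $h_0$-mass $O(1/p)$ by Chebyshev's inequality. So $\operatorname{dist}(f_U,f_0)\to1$. □

**Corollary 12.** *Let $f_0(x)\propto\exp(-\|x-\mu\|_\Sigma^\alpha)$ with $\alpha\ge1$ fixed, and suppose that $p\to\infty$ and $n/p\to\infty$. Then Theorem 11 holds with*

$$
n_*=\frac{\alpha p}2\log\frac{2\pi p}{\alpha}+p+o(p).
$$

*In particular, for Gaussian data the MLE equals $f_U$ whp if $n/p\le\log(e\pi p)-\epsilon$, and $\operatorname{dist}(\hat f,f_0)=o_P(1)$ if $n/p\ge\log(e\pi p)+\epsilon$.*

*Proof.* A multiple of $R^\alpha$ has the Gamma distribution with shape $p/\alpha$. Hence

$$
1-\frac{\sigma^2}p=\frac{\Gamma((p+1)/\alpha)^2}{\Gamma(p/\alpha)\,\Gamma((p+2)/\alpha)}=1-\frac1{\alpha p}+O(p^{-2}).
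$$

By Stirling's formula, the density of $(R-m)/\sigma$ converges pointwise to the standard normal density. The envelope in Lemma 1(b) then gives $\operatorname{Ent}(R)\to\frac12\log(2\pi e/\alpha)$. Substitute these values in $n_*$. □

**Remark:** Under (A), Lemmas 4 and 7 give $\operatorname{dist}(\tilde f,f_0)=o_P(1)$ whenever $\lambda\to\infty$. So in the range $p/\sigma^2\ll n\le n_*-\epsilon p/\sigma^2$, the plug-in estimator has loss tending to 0, while the global maximizer of the same likelihood has loss tending to 1.

**Remark:** To first order, $n_*\sim p\log(p\sigma^2)/(2\sigma^2)$, so a thinner shell needs more observations. If $\sigma^2\sim p^{-a}$ with $0\le a<1$, then $n_*\sim\frac{1-a}2p^{1+a}\log p$.

## References

R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, 23:535–561, 2010.

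K. Ball. Ellipsoids of maximal volume in convex bodies. *Geometriae Dedicata*, 41:241–250, 1992.

A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette. Fitting an ellipsoid to a quadratic number of random points. *arXiv:2307.01181*, version of October 2024.

S. G. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. In *Geometric Aspects of Functional Analysis*, pages 37–43. Springer, 2003.

E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics*, 48:27–42, 2020.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu. Sharp phase transition for ellipsoid fitting. *arXiv:2608.12415*, 2026.

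L. Dümbgen, R. Samworth, and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *The Annals of Statistics*, 39:702–730, 2011.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110:14557–14562, 2013.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. In *AISTATS*, 2021.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44:2756–2779, 2016.

F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. *arXiv:2608.27372*, 2026.

E. Liebscher and O. Okhrin. Semiparametric estimation of the high-dimensional elliptical distribution. *Journal of Multivariate Analysis*, 195:105142, 2023.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

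K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 57:519–530, 1970.

T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. *arXiv:2608.10184*, 2026.

[Notes] Untitled working notes on elliptical log-concave densities, covering projection, computation, envelope bounds and bracketing entropy. Unpublished manuscript.

D. M. Titterington. Optimal design: some geometrical aspects of D-optimality. *Biometrika*, 62:313–320, 1975.

M. Xu and R. J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49:650–672, 2021. Statements and numbering follow *arXiv:1903.06092*, March 2019.
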